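# Optimal convergence rates of Newton-type methods under two-norm discrepancy, with applications to optimal control

Claude

*Autonomous unpublished manuscript*

This paper determines how fast deterministic methods can minimize a smooth, strongly convex integral functional over a convex set when no $L^\infty$-stability is assumed. For uniformly bounded feasible functions and integrands measurable in time, the worst-case number of derivative evaluations needed for accuracy $\varepsilon$ has the exact order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. The lower bound already holds for two integrators with nonnegative states, and for starting points arbitrarily close to the solution. Methods which access the constraints only through quadratic subproblems with pointwise plus finite rank Hessians converge at best linearly in the worst case. For scalar integrands with $1\le\varphi''\le\kappa$ their optimal factor is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

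**Keywords:** Lagrange–Newton method, two-norm discrepancy, state constraints, lower complexity bounds, mesh dependence.

## 1. Introduction

The Lagrange–Newton method replaces a constrained minimization problem by a sequence of quadratic ones. Alt 1994 proves its local quadratic convergence in Banach spaces and bounds the radius of convergence explicitly. His decisive hypothesis, Assumption (A5), asks that the quadratic problems be Lipschitz stable in the norm in which the data are differentiable. If the cost is nonlinear in the control, this is the $L^\infty$-norm, whereas second-order conditions control only the $L^2$-norm (Maurer 1981). Alt overcomes this *two-norm discrepancy* for linear systems with convex control constraints, and names discretized problems as an application of his bound.

Other convergence results also derive an estimate in a stronger norm from the structure of the problem. For control constraints see Alt, Malanowski 1993 and Casas, Mateos 2025, and for unconstrained problems Feng, Zhang 2026. Mesh independence is treated in Dontchev, Hager, Veliov 2000 and Alt 2001. With state constraints, Alt, Malanowski 1995 obtain superlinear convergence. In that setting the $L^\infty$-estimates come from regularity in time, as in Dontchev, Hager 1998. Mesh dependent iteration counts of one particular method are studied by Papadopoulos, Hintermüller 2026.

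These results leave open what is possible when no such estimate is available. The Lagrange–Newton method may then be slow, but a trust region, a smoothing step, or derivatives of higher order might restore fast convergence. In the present paper we show that they cannot, and we determine the rates which remain attainable. All methods considered are deterministic. A Lagrange–Newton step consists of one evaluation of derivatives and one quadratic subproblem, and we count each of these in turn.

In Sections 2–4 we count evaluations. The constraints are known, and all other computation is free. Feasible functions are uniformly bounded, and the integrand is smooth in the unknown and measurable in time.

- For arbitrary convex constraints there is a method whose $L^2$-error after $N$ evaluations is at most $e^{-cN\log N}$ (Theorem 2.3).
- No method does better, apart from the value of $c$, even for $\dot x=u\in\mathbb R^2$ with $x\ge0$ (Theorem 3.3). For every method there is one such problem on which it has no order of convergence greater than one, from a sequence of starting points tending to the solution in $L^\infty$.
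- On a uniform dyadic mesh of size $h$, the number of evaluations needed for accuracy $h$ has the exact order $\log(1/h)/\log\log(1/h)$ (Theorem 4.1).

In Section 5 we count quadratic subproblems. Now the cost is autonomous and known, and the constraints are seen only through the solutions of the subproblems. For every nonquadratic scalar integrand with $1\le\varphi''\le\kappa$, convergence is at best linear in the worst case. For an explicit analytic integrand we find the optimal factor (Theorem 5.3). It is attained by a method which never uses a second derivative.

The lower bounds use a resisting adversary, an idea due to Nemirovski, Yudin 1983. The closest results known to us are the second-order lower bounds of Agarwal, Hazan 2018 and Arjevani, Shamir, Shiff 2019. They concern unconstrained functions on Euclidean spaces of high dimension with a Lipschitz continuous Hessian. For strongly convex functions of this kind the dependence on the accuracy is $\log\log(1/\varepsilon)$. The amplification by discontinuous coefficients in Section 3 is analogous to the example of Meyers 1963. The iteration in Section 2 is an instance of the auxiliary problem principle of Cohen 1980. The upper bound in Section 5 is known (Lions, Mercier 1979, Giselsson, Boyd 2017).

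**Notation:** We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, and $(\cdot,\cdot)$ for the inner product of $L^2$. Derivatives are measured in the norm of multilinear forms. A set $E\subset[0,1]$ has measure $|E|$ and indicator function $1_E$.

## 2. Methods based on evaluations of the cost

Let $D=[-2,2]^d$. We consider the problem

$$\text{(P)}\qquad \text{Minimize } f(z)=\int_0^1 f^0(t,z(t))\,dt\quad\text{subject to } z\in C,$$

and assume that

(H1) $C\subset L^2(0,1;\mathbb R^d)$ is nonempty, closed and convex, and its elements take values in $D$.

(H2) $f^0$ is measurable in $t$ and of class $C^3$ in $z$. Its $z$-derivatives of orders $0,\dots,3$ are bounded by $M$ on $[0,1]\times D$.

(H3) There is $\alpha>0$ such that $\int_0^1\langle v(t),f^0_{zz}(t,z(t))v(t)\rangle\,dt\ge\alpha\|v\|_2^2$ for all $z\in C$ and $v\in C-C$.

With $z=(u,x)$, and after scaling, $C$ can describe a linear state equation together with bounded convex control constraints and convex state constraints. The functional $f$ is continuous and strongly convex on $C$. Hence (P) has a unique solution $\tilde z$, characterized by

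$$(f^0_z(\cdot,\tilde z),\,z-\tilde z)\ge0\qquad\text{for all } z\in C. \tag{2.1}$$

An *evaluation* along a measurable trial function $z:[0,1]\to\mathbb R^d$ returns, for every $t$, the value of $f^0(t,\cdot)$ at $z(t)$ and all its existing derivatives there. Trial functions need not be feasible.

A *method* is any deterministic rule of the following kind. Given $C$, the constants $\alpha,M$, possibly a starting point, and the results of the first $N$ evaluations, it names an approximation $z_N\in L^2$ and the next trial function. The Lagrange–Newton method is a method in this sense. So are its variants with line searches, trust regions, quasi-Newton updates or higher-order models, provided every evaluation is counted.

We first construct a fast method. It uses a model of $f^0$ which is accurate on all of $D$.

LEMMA 2.1 *Suppose (H2) holds, and let $s\ge0$ be an integer. From at most $5^d2^{sd}$ evaluations one can construct an integrand $g^0$, smooth in $z$, with*

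$$|f^0_{zz}-g^0_{zz}|\le c_12^{-s}\quad\text{on }[0,1]\times D,$$

*where $c_1$ depends only on $d$ and $M$.*

PROOF. Evaluate along the constant functions $\zeta\in D\cap2^{-s}\mathbb Z^d$. Let $T_\zeta(t,\cdot)$ be the second-order Taylor polynomial of $f^0(t,\cdot)$ at $\zeta$. Choose a smooth $\psi$ with compact support in $(-1,1)$ and $\sum_{n\in\mathbb Z}\psi(\cdot-n)=1$. Put

$$\psi_\zeta(z)=\prod_i\psi(2^s(z_i-\zeta_i)),\qquad g^0=\sum_\zeta\psi_\zeta T_\zeta .$$

In a neighborhood of $D$ we have $f^0-g^0=\sum_\zeta\psi_\zeta(f^0-T_\zeta)$, and each point lies in at most $2^d$ of the supports. For $l\le2$, the $l$-th derivative of $\psi_\zeta$ is $O(2^{sl})$. On $D\cap\operatorname{supp}\psi_\zeta$ the $l$-th derivative of $f^0-T_\zeta$ is $O(2^{-s(3-l)})$. The product rule gives the estimate. ■

LEMMA 2.2 *Suppose (H1)–(H3) hold and $\beta:=c_12^{-s}\le\alpha/3$. For $z\in C$ let $z^+$ be the minimizer over $y\in C$ of*

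$$\int_0^1\Big[g^0(t,y(t))+\langle(f^0_z-g^0_z)(t,z(t)),y(t)\rangle\Big]dt. \tag{2.2}$$

*Then $\|z^+-\tilde z\|_2\le\frac{3\beta}{2\alpha}\|z-\tilde z\|_2$.*

PROOF. The functional (2.2) is continuous and strongly convex on $C$ with modulus $\alpha-\beta$, so $z^+$ is well defined. Put $e=f^0_z-g^0_z$. Adding (2.1) to the variational inequality for $z^+$ we obtain

$$(\alpha-\beta)\|z^+-\tilde z\|_2^2\le\big(e(\cdot,\tilde z)-e(\cdot,z),\,z^+-\tilde z\big)\le\beta\|z-\tilde z\|_2\|z^+-\tilde z\|_2 .$$

Since $\alpha-\beta\ge2\alpha/3$, the assertion follows. ■

THEOREM 2.3 *There are a method and constants $c>0$, $N_0$, depending only on $d,\alpha,M$, such that for every problem satisfying (H1)–(H3) the approximations lie in $C$ and*

$$\|z_N-\tilde z\|_2\le e^{-cN\log N}\qquad\text{for all }N\ge N_0 .$$

PROOF. Start at any point of $C$, and let $s_0\ge0$ be the least integer with $c_12^{-s_0}\le\alpha/3$. In stage $s=s_0,s_0+1,\dots$ construct the model of Lemma 2.1, and then perform $2^{sd}$ steps (2.2). Each step needs one evaluation and does not increase the error. From the end of stage $s$ on, the error is at most

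$$4\sqrt d\,(c_22^{-s})^{2^{sd}},\qquad c_2=\frac{3c_1}{2\alpha}.$$

If $s$ is the last stage completed after $N$ evaluations, then $N\le c_32^{sd}$ with $c_3=c_3(d)$. For large $N$ the error is therefore at most $4\sqrt d\,\big(c_2(c_3/N)^{1/d}\big)^{N/c_3}$. ■

REMARK. Theorem 2.3 gives superlinear convergence without any stability in $L^\infty$. The subproblems (2.2) are not quadratic, however, and their cost is not counted. Section 5 deals with quadratic subproblems.

## 3. Optimal control problems with state constraints

We now show that Theorem 2.3 is sharp for the problem

$$\text{(O)}\qquad\text{Minimize }\int_0^1f^0(t,u(t))\,dt$$

subject to

$$\dot x=u,\qquad x(0)=(\tfrac12,\tfrac12),\qquad x(t)\ge0,\qquad u(t)\in[-2,2]^2 .$$

This is (P) with $z=u$, $d=2$ and one fixed set $C$. The two state constraints are of first order and linearly independent, and $u=0$ is a Slater point. If $\tilde u$ is the solution and lies in the interior of the box, the adjoint variable is $\tilde\lambda(t)=f^0_u(t,\tilde u(t))$.

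The construction uses a sequence of short intervals $S_k$. A small change of the cost on $S_k$ is amplified and moves the solution on $S_{k+1}$. We use this freedom to move the solution to values which the method has not yet examined. There the cost can be changed again without contradicting any earlier evaluation.

Fix an integer $r\ge3$ and $0<\delta\le1/32$. Let $a_j=(1,0)$ for odd $j$ and $a_j=(0,1)$ for even $j$. Choose $\eta\in C^\infty(\mathbb R^2)$ with compact support in the open unit disc and $\eta(y)=1$ for $|y|\le\frac12$. Let $c_r\ge1$ bound the derivatives of orders $0,\dots,r$ of the two functions $y\mapsto\langle a_j,y\rangle\eta(y)$. For $k\ge0$ define

$$\delta_k=\frac{\delta}{(k+1)^2},\qquad\gamma_k=\frac{\delta}{2(k+1)^4},\qquad L_k=\big\lceil\log_2(6c_r\gamma_k^{1-r})\big\rceil .$$

Let $j_0=1$ and $j_{k+1}=j_k+L_k+1$. Define consecutive intervals $I_j=[t_j,t_{j+1})$, $j\ge1$, by $t_1=\frac12$, $|I_1|=\frac14$ and $|I_{j+1}|=\varrho_j|I_j|$, where

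$$\varrho_j=\begin{cases}1/4,&j=j_k,\\ 1/8,&j_k<j<j_k+L_k,\\ 1/2,&j=j_k+L_k.\end{cases}$$

Then $t_\infty=\lim t_j\le1$. Put $S_k=I_{j_k}$, and call the remaining intervals $I_j$ *links*. We have $|S_{k+1}|=8^{-L_k}|S_k|$ and $L_k=O(\log(k+2))$. Hence there is $K=K(r,\delta)$ such that

$$\gamma_k(|S_k|/2)^{1/2}\ge e^{-Kk\log(k+1)}\qquad\text{for all }k\ge1. \tag{3.1}$$

Finally we put

$$w_*=(1,1)\,1_{[0,1/2)},\qquad w_0=a_01_{I_1},\qquad w_j=a_j1_{I_j\cup I_{j+1}}\quad(j\ge1).$$

LEMMA 3.1 *Let $f^0(t,\cdot)$ be convex. Let $\tilde u$ be feasible for (O), with $\tilde x(t_1)=0$ and $(w_j,\tilde u)=0$ for all $j\ge0$. Suppose that*

$$f^0_u(\cdot,\tilde u)=w_*+\sum_{j\ge0}\nu_jw_j,\qquad 1\ge\nu_0\ge\nu_1\ge\dots,\qquad\nu_j\to0 .$$

*Then $\tilde u$ solves (O).*

PROOF. Let $u$ be feasible with state $x$. Summation by parts gives

$$(f^0_u(\cdot,\tilde u),u)=-1+\sum_{j=0}^1(1-\nu_j)\langle a_j,x(t_1)\rangle+\sum_{j\ge0}(\nu_j-\nu_{j+2})\langle a_j,x(t_{j+2})\rangle .$$

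All terms of the two sums are nonnegative, and they vanish for $u=\tilde u$. This proves (2.1). ■

Next we define a quadratic reference problem. Put

$$\bar u=\begin{cases}-(1,1)&\text{on }[0,\frac12),\\ \varrho_1a_1&\text{on }I_1,\\ \varrho_ja_j-a_{j-1}&\text{on }I_j,\ j\ge2,\\ 0&\text{on }[t_\infty,1].\end{cases}$$

Then $(w_j,\bar u)=0$ for all $j\ge0$. Let $m_0=0$, and let $m_j=2^{i-L_k}\delta_{k+1}$ for $j=j_k+i$, $0\le i\le L_k$. Note that $\sum_jm_j\le2\delta$. Define

$$\bar\lambda=w_*+\sum_{j\ge0}\Big(m_j+2\sum_{l>j}m_l\Big)w_j .$$

On a link $I_j$ let $R(t)$ have the matrix $\begin{pmatrix}10&3\\3&1\end{pmatrix}$ in the basis $(a_j,a_{j-1})$. Elsewhere let $R(t)$ be the identity. The eigenvalues of $R(t)$ lie in $[\frac1{11},11]$, and on a link

$$R\,(4a_{j-1}-a_j)=2a_j+a_{j-1}. \tag{3.2}$$

The reference integrand is

$$q^0(t,u)=\langle\bar\lambda(t),u-\bar u(t)\rangle+\tfrac12\langle u-\bar u(t),R(t)(u-\bar u(t))\rangle .$$

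The perturbations of $q^0$ depend on numbers $\theta_k$ and measurable sets $E_k$ with

$$\theta_0=0,\qquad|\theta_k|\le\delta_k,\qquad E_k\subset S_k,\qquad|E_k|\ge|S_k|/2. \tag{3.3}$$

Put $s_k=2^{-L_k}\theta_{k+1}$ and $\tau_k=2s_k|S_k|/|E_k|$. With $j=j_k$ define

$$p_k(t,u)=\tau_k1_{E_k}(t)\,\langle a_j,y\rangle\,\eta(y/\gamma_k),\qquad y=u-\bar u(t)-\theta_ka_{j-1}. \tag{3.4}$$

Thus $\theta_k$ determines the position of $p_k$, and $\theta_{k+1}$ its height. The corresponding change of the control will be

$$v_k=\begin{cases}(s_k-\tau_k1_{E_k})\,a_j&\text{on }I_j,\ j=j_k,\\ 2^{i-1}s_k\,(4a_{j-1}-a_j)&\text{on }I_j,\ j=j_k+i,\ 1\le i\le L_k,\\ \theta_{k+1}\,a_{j-1}&\text{on }I_j,\ j=j_{k+1},\end{cases}$$

with $v_k=0$ elsewhere. Let $\mu_0=0$, and let $\mu_j=2^is_k$ for $j=j_k+i$, $0\le i\le L_k$.

LEMMA 3.2 *Suppose (3.3) holds, and let $f^0=q^0+\sum_kp_k$. Then the $u$-derivatives of orders $0,\dots,r$ of $f^0-q^0$ are bounded by $\delta$, and $\frac1{20}I\le f^0_{uu}\le12I$. The solution of (O) and its adjoint are*

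$$\tilde u=\bar u+\sum_{k\ge0}v_k,\qquad\tilde\lambda=\bar\lambda+\sum_{j\ge0}\mu_jw_j .$$

PROOF. By (3.3) and the choice of $L_k$,

$$|s_k|\le\frac{\delta\,\gamma_k^{r-1}}{6c_r},\qquad|\tau_k|\le4|s_k|,\qquad|s_k-\tau_k|\le3|s_k|\le\frac{\gamma_k}2. \tag{3.5}$$

The derivatives of $p_k$ up to order $r$ are bounded by $c_r|\tau_k|\gamma_k^{1-r}\le\delta$. The $p_k$ have disjoint supports in $t$, and $\frac1{11}-\frac1{32}>\frac1{20}$. This proves the first two assertions.

We claim that $(w_j,v_k)=0$ for all $j$ and $k$. Only the indices $j=j_k+i$ with $0\le i\le L_k$ need to be checked. For these, $(w_j,v_k)/|I_j|$ equals

$$\begin{aligned}
&s_k-\tau_k|E_k|/|S_k|+\tfrac14\cdot4s_k&&\text{if }i=0,\\
&-2^{i-1}s_k+\tfrac18\cdot4\cdot2^is_k&&\text{if }0<i<L_k,\\
&-2^{L_k-1}s_k+\tfrac12\theta_{k+1}&&\text{if }i=L_k,
\end{aligned}$$

and each expression is zero. Hence $(w_j,\tilde u)=0$ for all $j$.

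The components of $v_k$ are bounded by $2\delta_{k+1}\le\delta/2$. Where two of the $v_k$ overlap, they act on different components. Therefore $\tilde u$ lies in the interior of the box. Moreover, for $j\ge1$ the function $\langle a_j,\tilde u\rangle$ is positive on $I_j$ and negative on $I_{j+1}$.

The state decreases to $0$ on $[0,\frac12]$, and $\langle a_0,\tilde x\rangle$ stays zero on $I_1$. For $j\ge1$ the component $\langle a_j,\tilde x\rangle$ rises from $0$ on $I_j$ and returns to $0$ on $I_{j+1}$. On $[t_\infty,1]$ we have $\tilde x=0$. So $\tilde u$ is feasible.

We now compute $f^0_u(\cdot,\tilde u)-\bar\lambda$. On a link $I_j$ it equals $\mu_ja_j+\mu_{j-1}a_{j-1}$ by (3.2). On $S_k$, with $j=j_k$, the vector $y$ in (3.4) is $(s_k-\tau_k1_{E_k})a_j$. By (3.5) it satisfies $|y|\le\gamma_k/2$, so the gradient of $p_k$ at $\tilde u$ is $\tau_k1_{E_k}a_j$. Hence on $S_k$

$$f^0_u(\cdot,\tilde u)-\bar\lambda=s_ka_j+\theta_ka_{j-1}=\mu_ja_j+\mu_{j-1}a_{j-1}.$$

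Outside the intervals $I_j$ the difference vanishes. We conclude that

$$f^0_u(\cdot,\tilde u)=w_*+\sum_j\nu_jw_j,\qquad\nu_j=\mu_j+m_j+2\sum_{l>j}m_l .$$

Since $|\mu_j|\le m_j$, we have $\nu_j\ge2\sum_{l>j}m_l\ge\nu_{j+1}$. Also $\nu_0\le4\delta$ and $\nu_j\to0$. Lemma 3.1 completes the proof. ■

For (O), a starting point consists of a control and an adjoint variable.

THEOREM 3.3 *Let $r\ge3$ and $0<\delta\le1/32$. For every method there are an integrand $f^0$ as in Lemma 3.2 and starting points $(u^i,\lambda^i)$, $i\ge1$, with*

$$\|u^i-\tilde u\|_\infty+\|\lambda^i-\tilde\lambda\|_\infty\le\frac{5\delta}{(i+1)^2}, \tag{3.6}$$

*such that the approximations $u^i_N$ obtained from the $i$-th starting point satisfy*

$$\|u^i_N-\tilde u\|_2\ge e^{-K(N+i)\log(N+i+1)}\qquad\text{for all }N\ge0. \tag{3.7}$$

*The first starting point is $(\bar u,\bar\lambda)$. In particular, from none of these points does the method satisfy a bound $\|u^i_N-\tilde u\|_2\le c\,\omega^{\rho^N}$ with $\omega<1<\rho$.*

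PROOF. We choose $\theta_k$ and $E_k$ by induction, running more and more copies of the method. Put $\theta_0=0$ and $E_0=S_0$. At the beginning of stage $k\ge1$, the data $\theta_l,E_l$ with $l<k$ are known. They determine

$$u^k=\bar u+\sum_{l\le k-2}v_l,\qquad\lambda^k=\bar\lambda+\sum_{j<j_{k-1}}\mu_jw_j ,$$

and we start copy $k$ at this point. Each copy $i\le k$ has now received the results of $k-i$ evaluations. It has named the approximation $u^i_{k-i}$ and one further trial function.

Let $Z_k$ consist of these $k$ approximations and of all trial functions named so far by any copy. It has at most $k+k(k+1)/2\le(k+1)^2$ elements. With $j=j_k$ and $|\theta|\le\delta_k$ define

$$E(\theta)=\big\{t\in S_k:\ |\langle a_{j-1},z(t)-\bar u(t)\rangle-\theta|\ge\gamma_k\ \text{ for all }z\in Z_k\big\}.$$

For fixed $t\in S_k$, the set of $\theta$ with $t\notin E(\theta)$ has measure at most $2\gamma_k(k+1)^2=\delta_k$. This is half the length of $[-\delta_k,\delta_k]$. By Fubini's theorem some $\theta_k$ in this interval satisfies $|E(\theta_k)|\ge|S_k|/2$. Put $E_k=E(\theta_k)$. Now $p_{k-1}$ is determined, and we answer the $k$ pending evaluations with the integrand $q^0+p_0+\dots+p_{k-1}$. This ends stage $k$.

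Let $f^0=q^0+\sum_kp_k$. If $z$ is a trial function answered in stage $k$, then $z\in Z_l$ for all $l\ge k$. By (3.4) and the definition of $E_l$, the function $p_l(t,\cdot)$ vanishes in a neighborhood of $z(t)$ for every $t$. All our answers are therefore the true evaluations of $f^0$. So each copy is the run of the method on $f^0$ from its starting point.

By Lemma 3.2 we have $\langle a_{j-1},\tilde u-\bar u\rangle=\theta_k$ on $S_k$, where $j=j_k$. For $k=N+i$ the approximation $u^i_N$ belongs to $Z_k$. Thus $|u^i_N-\tilde u|\ge\gamma_k$ on $E_k$, and

$$\|u^i_N-\tilde u\|_2\ge\gamma_k(|S_k|/2)^{1/2}. \tag{3.8}$$

With (3.1) this gives (3.7). Finally, the components of $u^i-\tilde u$ are bounded by $2\delta_i$, and those of $\lambda^i-\tilde\lambda$ by $\delta_i$. This gives (3.6). ■

Let $N(\varepsilon)$ be the least $N$ such that some method has $L^2$-error at most $\varepsilon$ after $N$ evaluations on every problem satisfying (H1)–(H3). The integrands of Lemma 3.2 satisfy (H2) and (H3) with $M=110$ and $\alpha=1/20$. Theorems 2.3 and 3.3 therefore yield

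COROLLARY 3.4 *Let $d=2$, $\alpha\le1/20$ and $M\ge110$. There are constants $c,c'>0$ such that for all small $\varepsilon$*

$$c\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\le N(\varepsilon)\le c'\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .$$

REMARK. Under the assumptions of Alt 1994, $O(\log\log(1/\varepsilon))$ evaluations suffice from every starting point in an $L^\infty$-ball around the solution. The problems above are smooth in $u$ and uniformly convex, and their solutions are Lipschitz stable in $L^2$ under linear perturbations of the cost. What they lack is stability in $L^\infty$. Indeed, adding $\tau1_{S_k}\langle a_{j_k},u\rangle$ to $q^0$, with $\tau$ small, moves the solution on $S_{k+1}$ by $2^{L_k-1}|\tau|$.

REMARK. The integrands are discontinuous in $t$, so Theorem 3.3 does not conflict with the results which assume regularity in time. For the Lagrange–Newton method itself they are piecewise constant in $t$. To see this, consider a quadratic subproblem whose data are constant on each $I_j$. Averaging a control over each $I_j$ preserves feasibility and does not increase the cost. By induction all iterates are constant on each $I_j$, and hence $E_k=S_k$.

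## 4. Discretized control problems

Let $h=2^{-p}$ with $p\in\mathbb N$, and divide $[0,1]$ into cells of length $h$. We restrict (P) to problems in which $f^0(\cdot,z)$ and all elements of $C$ are constant on each cell. Trial functions and approximations are restricted in the same way. The Euler discretization of (O) is of this type. Let $N_h(\varepsilon)$ be defined like $N(\varepsilon)$ for this finite dimensional class.

THEOREM 4.1 *Let $d=2$, $\alpha\le1/20$ and $M\ge110$. There are constants $c,c'>0$ such that for all small $h$ and all $\varepsilon\le h$*

$$c\,\frac{\log(1/h)}{\log\log(1/h)}\le N_h(\varepsilon)\le c'\,\frac{\log(1/h)}{\log\log(1/h)}+\log_2\log_2(1/\varepsilon).$$

*The lower bound holds for the Euler discretization of (O).*

PROOF. Take $r=3$ and $\delta=1/32$ in Section 3, and let $n$ be the largest index with $|S_n|\ge h$. Applying (3.1) with $k=n+1$ gives $n\ge c\log(1/h)/\log\log(1/h)$. Since $|S_n|\le8^{-n}$, we also have $n\le\log(1/h)$.

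Truncate the construction at $S_n$. That is, put $\varrho_{j_n}=0$, so that the later intervals are empty. Put $m_j=\mu_j=0$ for $j\ge j_n$, and omit $p_k$ and $v_k$ for $k\ge n$. The component $\langle a_{j_n},\tilde u\rangle$ then vanishes on $S_n$, and the proofs of Lemmas 3.1 and 3.2 remain valid.

All interval lengths are powers of two and at least $h$, so every $I_j$ is a union of cells. Carry out stages $1,\dots,n$ of the proof of Theorem 3.3 with the first copy only. The sets $E_k$ are unions of cells, so $f^0$ and $\tilde u$ are constant on cells. Hence $\tilde u$ also solves the discretized problem. By (3.8), the error after $N<n$ evaluations is at least $\gamma_n(h/2)^{1/2}$. For small $h$ this exceeds $h$, which proves the lower bound.

For the upper bound, run the method of Theorem 2.3 until its error bound falls below $h$, and then switch to the Lagrange–Newton method. Let $z^+$ minimize the quadratic Taylor model of $f$ at $z\in C$ over $C$. Adding the variational inequality for $z^+$ to (2.1), and using (H2) and (H3), we obtain

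$$\alpha\|z^+-\tilde z\|_2\le\frac M2\|z-\tilde z\|_\infty\|z-\tilde z\|_2\le\frac M2h^{-1/2}\|z-\tilde z\|_2^2 .$$

So the quantity $\frac M{2\alpha}h^{-1/2}\|z-\tilde z\|_2$ is at least squared in each step. For small $h$ it is at most $\frac12$ at the switch, and it dominates the error. After $l$ further steps the error is at most $2^{-2^l}$. ■

REMARK. Taking $\varepsilon=h$, we see that no method has an error bound $c\,\omega^{\rho^N}$ on this class with constants $c$ and $\omega<1<\rho$ independent of $h$. The Lagrange–Newton method converges locally quadratically on each mesh. However, no strategy reaches a phase of uniform quadratic convergence after a mesh independent number of evaluations.

## 5. Methods based on quadratic subproblems

We now give the method complete knowledge of the cost. Let

$$f(u)=\int_0^1\varphi(u(t))\,dt,\qquad\varphi\in C^2(\mathbb R),\quad\varphi'(0)=0,\quad1\le\varphi''\le\kappa. \tag{5.1}$$

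Let $C\subset L^2(0,1)$ be nonempty, closed and convex, but not necessarily bounded. Denote the minimizer of $f$ over $C$ by $\tilde u$. A *quadratic subproblem* has the form

$$\text{(QP)}\qquad\text{Minimize }\ \frac12\int_0^1Hu^2\,dt+\frac12\sum_{l,l'}\Gamma_{ll'}(y_l,u)(y_{l'},u)+(g,u)\quad\text{subject to }u\in C .$$

Here $H$ and $1/H$ are positive and bounded, $g$ and the finitely many $y_l$ belong to $L^2$, and the matrix $\Gamma$ is symmetric. The quadratic part is required to be coercive on $L^2$.

A *QP method* is a deterministic rule which knows $\varphi$ but not $C$. Given the solutions of its first $N$ subproblems, it names an approximation $u_N\in L^2$ and the next subproblem. This includes the Lagrange–Newton method, with or without line search or quadratic regularization. It also includes quasi-Newton updates of finite rank, reweighted least squares, and projection and splitting methods.

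We use the following form of Lyapunov's convexity theorem (Dvoretzky, Wald, Wolfowitz 1951). Let $\mathcal Y$ be a finite set of integrable functions on an interval $J$, and let $\pi_1,\dots,\pi_n$ be positive with sum one. Then $J$ has a measurable partition $A_1,\dots,A_n$ with $\int_{A_l}y\,dt=\pi_l\int_Jy\,dt$ for all $l$ and all $y\in\mathcal Y$.

A *pattern* is a random variable $\xi$ with finitely many values such that $\sigma=\varphi'(\xi)$ has mean zero and is not an affine function of $\xi$. Write $\mathrm E$ for expectation and $\operatorname{sd}$ for standard deviation. Since $\sigma\xi>0$ for $\xi\ne0$, the equation

$$\cos\vartheta=\frac{\mathrm E[\sigma\xi]}{\operatorname{sd}\sigma\,\operatorname{sd}\xi}$$

defines an angle $\vartheta\in(0,\pi/2)$.

LEMMA 5.1 *Suppose (5.1) holds. Let $\xi$ be a pattern, and put $\rho=\tan^2(\vartheta/2)$. For every QP method there is a closed affine subspace $C$ such that $\|\tilde u\|_\infty=\max|\xi|$ and*

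$$\|u_N-\tilde u\|_2\ge\operatorname{sd}\xi\,(1-\rho)^{1/2}\,\tan^N(\vartheta/2)\qquad\text{for all }N\ge0 .$$

PROOF. Define

$$e^\pm=\frac12\Big(\sigma\pm\frac{\operatorname{sd}\sigma}{\operatorname{sd}\xi}(\xi-\mathrm E\xi)\Big).$$

Then $\mathrm E[e^\pm\xi]=\frac12\operatorname{sd}\sigma\operatorname{sd}\xi\,(\cos\vartheta\pm1)$, and therefore

$$e^++e^-=\sigma,\qquad\mathrm Ee^\pm=0,\qquad\mathrm E[e^+e^-]=0,\qquad\mathrm E[e^-\xi]+\rho\,\mathrm E[e^+\xi]=0. \tag{5.2}$$

Let $J_k=[1-\rho^{k-1},1-\rho^k)$ for $k\ge1$. We shall partition each $J_k$ into sets corresponding to the values of $\xi$. Every function $F$ of $\xi$ then defines a step function $F_k$ on $J_k$, which we extend by zero. Put

$$b_0=e_1^+,\qquad b_k=e_k^-+e_{k+1}^+\quad(k\ge1),$$

$$C_i=\big\{u:\ (b_0,u)=|J_1|\,\mathrm E[e^+\xi],\ \ (b_k,u)=0\ \text{ for }1\le k<i\big\},\qquad C=\bigcap_{i\ge1}C_i .$$

The set $C_i$ depends only on the partitions of $J_1,\dots,J_i$.

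The partitions are chosen by induction. Suppose that $i-1$ subproblems have been answered, so that $u_{i-1}$ and the $i$-th subproblem are known. Let $\mathcal Y_i$ consist of the functions $1$ and $u_{i-1}$, and of the functions $1/H$, $g/H$, $y_l/H$ from the first $i$ subproblems. By Lyapunov's theorem we can partition $J_i$ so that

$$(F_i,y)=\mathrm EF\int_{J_i}y\,dt\qquad\text{for all }y\in\mathcal Y_i\text{ and all functions }F\text{ of }\xi. \tag{5.3}$$

By (5.2) and (5.3), the functions $b_0,\dots,b_{i-1}$ are nonzero and mutually orthogonal, so $C_i$ is nonempty. We answer the $i$-th subproblem with its minimizer $\hat u$ over $C_i$.

We claim that $\hat u\in C$, so that this answer is the correct one for $C$. By the multiplier rule,

$$\hat u=\frac1H\sum_{j<i}\nu_jb_j+y,$$

where $y$ is a linear combination of $g/H$ and the $y_l/H$. Let $k\ge i$. These functions belong to $\mathcal Y_k$ and to $\mathcal Y_{k+1}$, so $(b_k,y)=0$ by (5.2) and (5.3). For $j<i$, the functions $b_j$ and $b_k$ overlap only if $j=i-1$ and $k=i$. In that case

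$$(b_i,b_{i-1}/H)=\mathrm E[e^+e^-]\int_{J_i}\frac{dt}H=0 .$$

Hence $(b_k,\hat u)=0$ for all $k\ge i$, which proves the claim.

Now let $\tilde u=\sum_k\xi_k$. Then $(b_0,\tilde u)=|J_1|\,\mathrm E[e^+\xi]$, and for $k\ge1$ we have by (5.2)

$$(b_k,\tilde u)=|J_k|\big(\mathrm E[e^-\xi]+\rho\,\mathrm E[e^+\xi]\big)=0 .$$

So $\tilde u\in C$. Moreover, $\varphi'(\tilde u)=\sum_{k\ge1}(e_k^++e_k^-)=\sum_{k\ge0}b_k$ in $L^2$, and this function is orthogonal to $C-C$. Therefore $\tilde u$ is the solution. Since $u_N\in\mathcal Y_{N+1}$, equation (5.3) gives

$$\int_{J_{N+1}}(u_N-\tilde u)^2dt=\int_{J_{N+1}}(u_N-\mathrm E\xi)^2dt+(\operatorname{sd}\xi)^2|J_{N+1}|\ge(\operatorname{sd}\xi)^2(1-\rho)\rho^N .$$

This proves the lemma. ■

REMARK. The set $C$ comes from a linear system with two states and bounded measurable coefficients, namely

$$\dot x_1=\sum_{k\text{ even}}b_k(t)\,u,\qquad\dot x_2=\sum_{k\text{ odd}}b_k(t)\,u,\qquad x(0)=0 .$$

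It is obtained by prescribing $x_1$ and $x_2$ alternately at the times $1-\rho^k$, $k\ge1$.

The matching upper bound is the known rate of Peaceman–Rachford splitting (Lions, Mercier 1979, Giselsson, Boyd 2017). We include the short proof.

LEMMA 5.2 *Suppose (5.1) holds, and put $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. There is a QP method, using only subproblems with $H=1$ and $\Gamma=0$, such that for every $C$*

$$\|u_N-\tilde u\|_2\le(1+\sqrt\kappa)\,\|\tilde u\|_2\,q^N .$$

PROOF. Let $P=(\mathrm{id}+\kappa^{-1/2}\varphi')^{-1}$, applied pointwise, and let $\Pi$ be the $L^2$-projection onto $C$. Define

$$s_0=0,\qquad s_{N+1}=(2\Pi-\mathrm{id})(2P-\mathrm{id})s_N,\qquad u_N=P(s_N).$$

Each step needs one subproblem. The derivative of $2P-\mathrm{id}$ has the form $(1-c)/(1+c)$ with $\kappa^{-1/2}\le c\le\kappa^{1/2}$, so its modulus is at most $q$. The maps $2\Pi-\mathrm{id}$ and $P$ are nonexpansive. By the optimality condition, $\tilde s=\tilde u+\kappa^{-1/2}\varphi'(\tilde u)$ is a fixed point of the iteration, and $P(\tilde s)=\tilde u$. Hence $\|u_N-\tilde u\|_2\le q^N\|\tilde s\|_2$, and $\|\tilde s\|_2\le(1+\sqrt\kappa)\|\tilde u\|_2$. ■

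THEOREM 5.3 *Suppose (5.1) holds.*

*(a) Let $\delta>0$, and suppose that $\varphi$ is not quadratic on $[-\delta,\delta]$. Then there are $c,\omega>0$ with the following property. For every QP method there is a closed affine subspace $C$ such that $\|\tilde u\|_\infty\le\delta$ and $\|u_N-\tilde u\|_2\ge c\,\omega^N$ for all $N$.*

*(b) Let $\kappa>1$ and $\varphi'(u)=\kappa u-(\kappa-1)\arctan u$. Then*

$$\min_{\text{QP methods}}\ \sup_C\ \limsup_{N\to\infty}\|u_N-\tilde u\|_2^{1/N}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

*The supremum may be taken over all nonempty closed convex sets, or only over closed affine subspaces.*

PROOF. (a) Choose three points of $[-\delta,\delta]$ over which the graph of $\varphi'$ is not collinear, and add the points $\pm\delta$. Since $\varphi'(-\delta)<0<\varphi'(\delta)$, these points can be given positive probabilities such that $\mathrm E\varphi'(\xi)=0$. This is a pattern, and Lemma 5.1 applies.

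(b) The upper bound is Lemma 5.2. For the lower bound take $0<a<b$, and put $k_a=\varphi'(a)/a$ and $k_b=\varphi'(b)/b$. Then $k_a<k_b$. Let $\xi$ be symmetric, with $|\xi|=a$ and $|\xi|=b$ having probabilities $\pi_a$ and $\pi_b$, chosen so that $\pi_aa^2k_a=\pi_bb^2k_b=:m$. Since $\varphi'$ is odd, $\xi$ is a pattern, and

$$\mathrm E[\sigma\xi]=2m,\qquad\mathrm E\xi^2=m\Big(\frac1{k_a}+\frac1{k_b}\Big),\qquad\mathrm E\sigma^2=m(k_a+k_b).$$

It follows that

$$\cos\vartheta=\frac{2\sqrt{k_ak_b}}{k_a+k_b},\qquad\tan\frac\vartheta2=\frac{\sqrt{k_b}-\sqrt{k_a}}{\sqrt{k_b}+\sqrt{k_a}} .$$

As $a\to0$ and $b\to\infty$ we have $k_a\to1$ and $k_b\to\kappa$. Lemma 5.1 now gives the lower bound. ■

REMARK. The two lower bounds concern different resources. Theorem 3.3 allows arbitrary subproblems and full knowledge of the constraints, and uses the dependence of the cost on $t$. Theorem 5.3 has a fixed autonomous cost. It does not cover methods which inspect the coefficients of the state equation or the states, or which add pointwise inequalities to (QP). Neither theorem covers randomized methods.
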